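# THE SUBDERIVATIVE OF THE SPECTRAL ABSCISSA AT AN ARBITRARY COMPLEX MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the spectral abscissa on the space of complex square matrices. Burke and Overton found its regular subgradients, which determine the closed convex hull of its subderivative. We determine the subderivative itself, at every matrix and in every direction, with no assumption on the Jordan structure. It depends only on the lowest order terms of the characteristic polynomials associated with the active eigenvalues. It is finite exactly when these terms satisfy four conditions, one of which asks for a polynomial with imaginary roots and certain prescribed coefficients. In that case it is the largest member of an explicit list of numbers. As consequences, we characterize the directions in which a complex matrix on the stability boundary can be made stable, and we show that the subderivative is convex only when all active eigenvalues are nonderogatory. The formula extends to the spectral radius, and to spectral max functions whose generator is twice differentiable, with nonzero gradient, at the active eigenvalues.

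## 1. Introduction

We work in the space $\mathbf M^n$ of complex matrices of order $n$, with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. The *spectral abscissa* $\alpha(X)$ is the largest real part of an eigenvalue of $X$, and the *spectral radius* $\rho(X)$ is the largest modulus. An eigenvalue is *active* if it attains the maximum in question. It is *nonderogatory* if it has a single Jordan block, and *semisimple* if all its blocks have size one.

The first-order behavior of a non-Lipschitz function $\phi$ is recorded by its *subderivative*

$$d\phi(X)(Z)=\liminf_{t\downarrow0,\ Z'\to Z}\frac{\phi(X+tZ')-\phi(X)}{t}.\tag{1.1}$$

This determines the set of *regular subgradients*,

$$\hat\partial\phi(X)=\{Y:\ \langle Y,Z\rangle\le d\phi(X)(Z)\ \text{ for all } Z\}.$$

In the other direction, $\hat\partial\phi(X)$ determines only the closed convex hull of $d\phi(X)$. We refer to [RW98, Chap. 8] for these notions, and for horizon subgradients and subdifferential regularity.

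Let $\mu_\ell$ be the distinct eigenvalues of $X$, with multiplicities $m^{(\ell)}$, and let $\mathcal A$ index the active ones. Choose $P$ so that

$$P^{-1}XP=\operatorname{Diag}\big(\mu_\ell I+N^{(\ell)}\big),\qquad N^{(\ell)}\text{ nilpotent},$$

and let $Z^{(\ell)}$ be the corresponding diagonal blocks of $P^{-1}ZP$. Burke and Overton [BO01a, Theorem 7.3] computed $\hat\partial\alpha(X)$. Their result says that the closed convex hull of $d\alpha(X)$ takes the value

$$\max_{\ell\in\mathcal A}\ \frac{\operatorname{Re}\operatorname{tr}Z^{(\ell)}}{m^{(\ell)}}\tag{1.2}$$

if, for every $\ell\in\mathcal A$,

$$\operatorname{tr}N^{(\ell)}Z^{(\ell)}\le0\quad\text{and}\quad\operatorname{tr}(N^{(\ell)})^kZ^{(\ell)}=0\quad(k\ge2),\tag{1.3}$$

and the value $+\infty$ otherwise. Throughout, an inequality includes the assertion that its terms are real. They also proved that $\alpha$ is subdifferentially regular at $X$ exactly when the active eigenvalues are nonderogatory [BO01a, Theorem 8.3]. In that case (1.2) and (1.3) give $d\alpha(X)$ itself.

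In general, convexification loses a great deal. Consider

$$\begin{bmatrix}0&1&0\\-\epsilon&0&t\\ \beta t&0&0\end{bmatrix},\qquad\text{with characteristic polynomial }\ \zeta^3+\epsilon\zeta-\beta t^2 .$$

For $\epsilon=0$ and $\beta\ne0$, this is a line $X+tZ$ along which $\alpha$ grows like $t^{2/3}$. If $\beta=i$, the correction $\epsilon=t^{7/6}=o(t)$ puts all three eigenvalues on the imaginary axis for small $t$. If $\beta=1$, we shall see that no $o(t)$ correction even achieves $\alpha=O(t)$. Formulas (1.2) and (1.3) do not distinguish the two directions.

The study of directions that lead into the set of stable matrices goes back to Levantovskii [Lev80] and to Burke and Overton [BO92]. They settled the nonderogatory case, and [BO92] gives a necessary condition for general Jordan structure. Lower bounds on directional derivatives of analytic families appear in [BO94], and the subderivative of the abscissa of a polynomial is computed in [BO01b]. Burke and Eaton [BE18] extended the two theorems of [BO01a] to a class of convexly generated spectral max functions. Grundel and Overton [GO14] found all subgradients of $\alpha$ at the simplest matrix with an eigenvalue that is neither nonderogatory nor semisimple. We know of no earlier formula for $d\alpha(X)$ at such eigenvalues.

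Our main result, Theorem 6.1, gives $d\alpha(X)(Z)$ for all $X,Z\in\mathbf M^n$. Sections 2 and 3 reduce the problem to one about polynomials whose coefficients vanish at prescribed rates. The reduction rests on the Newton diagram of Lidskii's perturbation theory [MBO97], and on a theorem of Panyushev, Premet and Yakimova [PPY07], who used it to describe the tangent cones of the variety of nilpotent matrices. Sections 4 and 5, the core of the paper, solve the polynomial problem. Sections 7 and 8 treat other spectral max functions and optimality conditions.

For a monic polynomial $p$, we write $\alpha(p)$ for the largest real part of a root. Limits, real parts and imaginary parts of polynomials are taken coefficientwise. Unless stated otherwise, $t$ decreases to zero either through an interval or along a sequence.

## 2. Leading Terms of the Characteristic Polynomial

Let $N\in\mathbf M^m$ be nilpotent, with Jordan blocks of sizes $m_1\ge\dots\ge m_q$. Set

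$$r=\operatorname{rank}N=m-q,\qquad M_k=m_1+\dots+m_k,\qquad d_j=\min\{k:\ M_k\ge j\},$$

for $0\le k\le q$ and $0\le j\le m$. In particular, $M_0=d_0=0$. The first lemma is well known; compare [MBO97].

**Lemma 2.1.** *The coefficient of $\zeta^{m-j}$ in $\det(\zeta I-N-E)$, regarded as a polynomial in $E$, has no term of degree less than $d_j$.*

*Proof.* Take $N$ in Jordan form. Up to sign, the coefficient is the sum of the principal minors of $N+E$ of order $j$. A term of degree $k$ corresponds to a set of disjoint cycles on $j$ indices, with $k$ edges taken from $E$ and the rest from $N$. Every cycle uses an edge from $E$. Deleting these edges leaves $k$ paths, each inside one Jordan block. Hence the $j$ indices lie in at most $k$ blocks, and $k\ge d_j$. QED

Let $c_j$ be the homogeneous part of degree $d_j$ of this coefficient. Thus

$$\det(\zeta I-N-tZ)=\sum_{j=0}^m t^{d_j}\big(c_j(Z)+O(t)\big)\zeta^{m-j},\tag{2.1}$$

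uniformly for bounded $Z$. We have $c_0=1$ and $c_1(Z)=-\operatorname{tr}Z$.

**Lemma 2.2.** *Let $0\le j\le m$.*

(a) *We have $d_j\ge j-r$, with equality if $j\ge2r$.*

(b) *If $m_1\ge3$ and $2\le j\le2r$, then $2d_j\le j$.*

(c) *If $m_1=2$, then $2r\le m$, and $d_j=\lceil j/2\rceil$ for $j\le2r+1$.*

*Proof.* We have $M_k-k=\sum_{a\le k}(m_a-1)\le r$, with equality for $r\le k\le q$. This gives (a).

If $m_1\ge3$, then $M_k-k\ge\min(k+1,r)$ for $1\le k\le q$. For $j$ as in (b), take $k=\lfloor j/2\rfloor$. Either $k>q$, or $M_k\ge\min(2k+1,k+r)\ge j$. In both cases $d_j\le k$.

In (c), there are $r$ blocks of size two and the others have size one, so the claim is immediate. QED

**Lemma 2.3.** *There is an $m$-dimensional complex subspace $\mathcal W\subset\mathbf M^m$ in which the only common zero of $c_1,\dots,c_m$ is $0$.*

This is a form of the theorem in [PPY07, Section 5] that these initial forms are a regular sequence. Appendix A contains a short proof.

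## 3. The Spectra Attainable in a Given Direction

Fix $Z\in\mathbf M^m$. We call a family of monic polynomials $p_t(\zeta)=\sum_{j=0}^m b_j(t)\zeta^{m-j}$ *admissible* for $(N,Z)$ if

$$t^{-d_j}b_j(t)\to c_j(Z),\qquad j=1,\dots,m.$$

**Theorem 3.1.** *A family $p_t$ is admissible if and only if there are matrices $Z_t\to Z$ such that $p_t(\zeta)=\det(\zeta I-N-tZ_t)$ for small $t$.*

*Proof.* Such a family of determinants is admissible by (2.1).

For the converse, write $c=(c_1,\dots,c_m)$ and consider the algebraic set

$$\{V\in\mathcal W:\ c(Z+V)=c(Z)\}.$$

If it were unbounded, we could divide the $j$th equation by $\|V\|^{d_j}$ and pass to the limit, obtaining a zero of $c$ on the unit sphere of $\mathcal W$. So the set is bounded, and therefore finite. Thus $0$ is an isolated zero of the holomorphic map

$$\Psi(V)=c(Z+V)-c(Z),\qquad \Psi:\mathcal W\to\mathbf C^m.$$

Let the $j$th component of $\Psi_t(V)$ be $t^{-d_j}$ times the coefficient of $\zeta^{m-j}$ in

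$$\det\big(\zeta I-N-t(Z+V)\big)-p_t(\zeta).$$

By (2.1) and admissibility, $\Psi_t\to\Psi$ uniformly on bounded sets. A holomorphic map between spaces of equal dimension has positive local degree at an isolated zero [GH78, Section 5.2]. Hence every ball about $0$ in $\mathcal W$ contains a zero of $\Psi_t$ once $t$ is small enough. Take a zero $V_t$ of least norm and put $Z_t=Z+V_t$. QED

To handle several eigenvalues we use the standard block reduction [Arn71], in the notation of Section 1.

**Lemma 3.2.** *Let $X,Z\in\mathbf M^n$. If $Z_t\to Z$, there are $Z^{(\ell)}_t\to Z^{(\ell)}$ such that, for small $t$, the matrix $X+tZ_t$ is similar to*

$$\operatorname{Diag}\big(\mu_\ell I+N^{(\ell)}+tZ_t^{(\ell)}\big).$$

*Conversely, all families $Z_t^{(\ell)}\to Z^{(\ell)}$ arise in this way from some $Z_t\to Z$.*

*Proof.* We may take $P=I$. Consider the map $(K,D)\mapsto e^K(X+D)e^{-K}$, where $D$ is block diagonal and $K$ has zero diagonal blocks. Its derivative at the origin is $(K,D)\mapsto KX-XK+D$. This is bijective because the $\mu_\ell$ are distinct. Since $KX-XK$ has zero diagonal blocks, both claims follow from the inverse function theorem. QED

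## 4. Necessary Conditions and a Lower Bound

We return to a single pair $(N,Z)$ and abbreviate $c_j(Z)$ to $c_j$. Define

$$R(\zeta)=\sum_{j=2r}^m c_j\zeta^{m-j},$$

with $R=0$ if $2r>m$. If $R\ne0$, let $s$ be its degree and $\tau_1,\dots,\tau_s$ its roots. If $R=0$, set $s=0$. The first three conditions are as follows.

**(C1)** $c_j=0$ whenever $2d_j<j$.

**(C2)** There is $\omega\in\mathbf R^m$ such that the coefficients of $\prod_k(\zeta-i\omega_k)=\sum_j\pi_j\zeta^{m-j}$ satisfy $\pi_j=c_j$ whenever $2d_j=j$, and $\pi_j=0$ whenever $2d_j>j$.

**(C3)** If $R\ne0$, its leading coefficient $c_{m-s}$ lies in $i^{m-s}\mathbf R$.

The fourth condition is needed only when $m_1=2$. In that case put $c_{m+1}=0$ and

$$F(v)=\sum_{k=0}^r c_{2k}v^{r-k},\qquad G(v)=\sum_{k=0}^r c_{2k+1}v^{r-k},\qquad \Phi(v)=-\frac{(\operatorname{Re}G)(v)}{vF(v)}.$$

By Lemma 2.2, (C2) then reads $\prod_k(\zeta-i\omega_k)=\zeta^{m-2r}F(\zeta^2)$. It therefore says that the roots of $F$ are real and nonpositive.

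**(C4)** If $m_1=2$, every pole of $\Phi$ is simple.

Suppose that all four conditions hold. If $m_1=2$, let $\mathcal V$ be the set of distinct nonzero roots of $F$. Otherwise let $\mathcal V$ be empty. For $v\in\mathcal V$, let $n_v$ be twice the multiplicity of $v$, and let $\gamma_v$ be the residue of $\Phi$ at $v$. Set

$$n_0=m-s-\sum_{v\in\mathcal V}n_v,\qquad \gamma_0=\operatorname{Re}\operatorname{tr}Z-\sum_{k=1}^s\operatorname{Re}\tau_k-\sum_{v\in\mathcal V}\gamma_v,$$

and define

$$\delta(N,Z)=\max\Big(\{\operatorname{Re}\tau_1,\dots,\operatorname{Re}\tau_s\}\ \cup\ \{\gamma_v/n_v:\ v\in\mathcal V\cup\{0\},\ n_v>0\}\Big).\tag{4.1}$$

If any of the conditions fails, define $\delta(N,Z)=+\infty$.

The next proof explains these quantities. There are $s$ eigenvalues that move with the velocities $\tau_k$. The others fall into groups of sizes $n_v$, and $\gamma_v$ is the total velocity of the real parts in a group.

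**Theorem 4.1.** *Every admissible family satisfies $\liminf\alpha(p_t)/t\ge\delta(N,Z)$.*

*Proof.* Let $\beta$ be the lower limit. We may assume that $\beta<+\infty$, and we pass to a sequence along which it is a limit. Write the roots of $p_t$ as

$$z_k=tx_k+i\sqrt t\,y_k,\qquad x_k,y_k\in\mathbf R.$$

The $x_k$ are bounded above and their sum tends to $\operatorname{Re}\operatorname{tr}Z$, so they are bounded. Also $\sum z_k^2=b_1^2-2b_2=O(t)$, where $b_2=0$ if $m=1$. Taking real parts shows that the $y_k$ are bounded. Along a subsequence, therefore, $x_k\to\xi_k$ and $y_k\to\omega_k$, with

$$\xi_k\le\beta,\qquad\sum_k\xi_k=\operatorname{Re}\operatorname{tr}Z.\tag{4.2}$$

We first examine the roots on the scale $\sqrt t$. We have

$$\hat p_t(\zeta):=t^{-m/2}p_t(\sqrt t\,\zeta)=\prod_k(\zeta-iy_k-\sqrt t\,x_k)\ \to\ \prod_k(\zeta-i\omega_k).$$

The coefficient of $\zeta^{m-j}$ in $\hat p_t$ is $t^{d_j-j/2}(c_j+o(1))$. Its convergence gives (C1) and (C2).

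Next we use the scale $t$. The coefficient of $\zeta^{m-j}$ in $t^{r-m}p_t(t\zeta)$ is $t^{d_j-j+r}(c_j+o(1))$. If $j<2r$ and $d_j=j-r$, then $2d_j<j$, so $c_j=0$. Hence Lemma 2.2(a) gives

$$t^{r-m}p_t(t\zeta)=t^r\prod_k(\zeta-z_k/t)\ \to\ R(\zeta).\tag{4.3}$$

Suppose $R\ne0$. By Hurwitz's theorem, after relabeling along a subsequence, $z_k/t\to\tau_k$ for $k\le s$, and $|z_k|/t\to\infty$ for $k>s$. Thus $\xi_k=\operatorname{Re}\tau_k$ and $\omega_k=0$ for $k\le s$, and

$$t^r\prod_{k>s}(-z_k/t)\to c_{m-s}.$$

Each $z_k/t$ in this product has bounded real part and tends to infinity, so its argument approaches $\pi/2$ modulo $\pi$. This proves (C3).

Now suppose $m_1=2$, and fix a real $\zeta>0$. The product formula for $\hat p_t$ gives

$$\left|\frac{\hat p_t(\zeta)}{\hat p_t(-\zeta)}\right|^2=1-4\sqrt t\,\zeta\sum_k\frac{\xi_k}{\zeta^2+\omega_k^2}+o(\sqrt t).$$

On the other hand, Lemma 2.2 gives polynomials $F_t\to F$ and $G_t\to G$ with

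$$\hat p_t(\pm\zeta)=(\pm\zeta)^{m-2r}\Big(F_t(\zeta^2)\pm\sqrt t\,\zeta^{-1}G_t(\zeta^2)\Big)+O(t).$$

Since $F(\zeta^2)>0$ by (C2), the same ratio equals $1-4\sqrt t\,\zeta\,\Phi(\zeta^2)+o(\sqrt t)$. Comparing the two expansions for all $\zeta>0$, we obtain the identity

$$\Phi(v)=\sum_{k=1}^m\frac{\xi_k}{v+\omega_k^2}.$$

This proves (C4). It also shows that, for $v\in\mathcal V$, the residue $\gamma_v$ is the sum of the $n_v$ numbers $\xi_k$ with $\omega_k^2=-v$.

Finally, for any value of $m_1$, consider the $n_0$ indices $k>s$ not associated with a point of $\mathcal V$. By (4.2), the corresponding $\xi_k$ sum to $\gamma_0$. So every number listed in (4.1) is an average of some of the $\xi_k$, and is at most $\beta$. QED

## 5. Attainment of the Lower Bound

**Theorem 5.1.** *If $\delta(N,Z)$ is finite, there is an admissible family, defined for all small $t>0$, with $\alpha(p_t)=t\,\delta(N,Z)$.*

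If $m_1=1$, then $r=0$ and $R$ is the characteristic polynomial of $Z$. Hence $\delta(N,Z)=\alpha(Z)$, and $p_t(\zeta)=\det(\zeta I-tZ)$ will do. The other two cases need different constructions.

*Proof for $m_1\ge3$.* Here $r\ge2$ and $n_0=m-s>0$. Set

$$\sigma=\frac1{n_0}\Big(\operatorname{tr}Z-\sum_{k=1}^s\tau_k\Big),$$

so that $\operatorname{Re}\sigma=\gamma_0/n_0$.

Take $\omega$ from (C2), and list its nonzero entries first, as $\omega_1,\dots,\omega_h$. They sum to zero, since $\pi_1=0$. By Lemma 2.2(a), $\pi_j=0$ for $j>2r$, and $\pi_{2r}=c_{2r}$ if $2r\le m$. Therefore $h\le2r$, with equality exactly when $2r\le m$ and $c_{2r}\ne0$. Also $h\le n_0$, because $n_0\ge2r$ if $R\neq0$, and $n_0=m$ otherwise.

Let $L$ be the leading coefficient of $R$, with $L=0$ if $R=0$. We shall find real $w_1(t),\dots,w_{n_0}(t)$ satisfying

$$\sum_k w_k=0,\qquad \frac{w_k}{\sqrt t}\to\omega_k,\qquad t^r\prod_{k=1}^{n_0}\Big(\zeta-\sigma-\frac{iw_k}{t}\Big)\to L.\tag{5.1}$$

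If $R=0$ or $h=2r$, take $w_k=\sqrt t\,\omega_k$. In the first case $h<2r$, and the last expression in (5.1) is $O(t^{r-h/2})$. In the second case $n_0=2r$, and the expression tends to $\pi_{2r}=c_{2r}=L$.

The remaining case is $R\ne0$ and $h<2r<n_0$. Put

$$\theta=1-\frac{2r-h}{2(n_0-h)}\in(\tfrac12,1).$$

By (C3), there are nonzero real numbers $u_{h+1},\dots,u_{n_0}$ with

$$(-i)^{n_0}\,\omega_1\cdots\omega_h\,u_{h+1}\cdots u_{n_0}=L.$$

If $h=0$, we can also require $\sum u_k=0$. Indeed, $n_0\ge3$, so there are zero-sum vectors without zero entries having exactly one, or exactly two, positive entries. Their products have opposite signs, and scaling gives any magnitude.

Set $w_k=\sqrt t\,\omega_k$ for $k\le h$, and $w_k=t^\theta u_k$ for $k>h$. If $h>0$, subtract $t^\theta\sum u_k$ from $w_1$. The first two requirements in (5.1) now hold. The third holds because every $|w_k|/t$ tends to infinity and $r-h/2-(n_0-h)(1-\theta)=0$.

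Now define

$$p_t(\zeta)=\prod_{k=1}^s(\zeta-t\tau_k)\prod_{k=1}^{n_0}(\zeta-t\sigma-iw_k).$$

Then $\alpha(p_t)=t\,\delta(N,Z)$, and it remains to check admissibility. The first requirement in (5.1) gives $b_1=tc_1$. The second gives $t^{-j/2}b_j\to\pi_j$. Together with Lemma 2.2(b), (C1) and (C2), this yields $t^{-d_j}b_j\to c_j$ for $2\le j\le\min(2r,m)$. The third gives $t^{r-m}p_t(t\zeta)\to R$, which covers $j>2r$ by Lemma 2.2(a). QED

*Proof for $m_1=2$.* Write $F(v)=\prod_{k=1}^r(v+\nu_k)$, with $0\le\nu_1\le\dots\le\nu_r$, and put $e=m-2r-s$. Then $n_0$ is $e$ plus twice the number of zero $\nu_k$.

If $n_0>0$, let $\xi=\gamma_0/n_0$. If $n_0=0$, then $c_{2r}\ne0$, and the residue of $\Phi$ at zero is $-\operatorname{Re}c_{2r+1}/c_{2r}=\sum\operatorname{Re}\tau_k$. In that case we let $\xi=0$. For $k\le r$, let $\xi_k=\gamma_v/n_v$ with $v=-\nu_k$. The function $\Phi$ vanishes at infinity, and its residues sum to $\operatorname{Re}\operatorname{tr}Z$. Hence (C4) gives

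$$\Phi(v)=\sum_{k=1}^r\frac{2\xi_k}{v+\nu_k}+\frac1v\Big(e\xi+\sum_{k=1}^s\operatorname{Re}\tau_k\Big).\tag{5.2}$$

We approximate $F$, $R$ and $G$ in turn. For $\epsilon>0$, the numbers $\nu_k^\epsilon=\nu_k+k\epsilon$ are positive and distinct, and $F^\epsilon(v)=\prod_k(v+\nu_k^\epsilon)$ tends to $F$ as $\epsilon\downarrow0$.

Set $\tau_k^\epsilon=\tau_k$ for $k\le s$, and $\tau^\epsilon_{s+k}=\xi+iu_k^\epsilon$ for $1\le k\le e$. We choose the real numbers $u_k^\epsilon$ so that

$$R^\epsilon(\zeta):=F^\epsilon(0)\prod_{k=1}^{m-2r}(\zeta-\tau_k^\epsilon)\ \to\ R(\zeta).$$

If $c_{2r}\ne0$, then $e=0$ and this is automatic. If $R=0$, take $u_k^\epsilon=0$. Otherwise $e\ge1$ and $F^\epsilon(0)\to0$. By (C3) we can then choose the $u_k^\epsilon$ of equal modulus with $F^\epsilon(0)\prod_k(-iu_k^\epsilon)=c_{m-s}$. That modulus tends to infinity, which gives the required limit.

Next let $\eta_k^\epsilon$ be complex numbers with real parts $\xi_k$, and define the polynomial

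$$G^\epsilon(v)=-vF^\epsilon(v)\left(\sum_{k=1}^r\frac{2\eta_k^\epsilon}{v+\nu_k^\epsilon}+\frac1v\sum_{k=1}^{m-2r}\tau_k^\epsilon\right).$$

By (5.2), $\operatorname{Re}G^\epsilon\to\operatorname{Re}G$. The polynomials $vF^\epsilon(v)/(v+\nu_k^\epsilon)$ form a basis of the real polynomials of degree at most $r$ that vanish at zero. We may therefore choose $\operatorname{Im}\eta_k^\epsilon$ so that $\operatorname{Im}(G^\epsilon-G)$ is constant. Moreover, $G^\epsilon(0)$ is the coefficient of $\zeta^{m-2r-1}$ in $R^\epsilon$, or zero if $m=2r$. So it tends to $c_{2r+1}=G(0)$, and $G^\epsilon\to G$.

Finally, set

$$p_t^\epsilon(\zeta)=\prod_{k=1}^r\big((\zeta-t\eta_k^\epsilon)^2+t\nu_k^\epsilon\big)\prod_{k=1}^{m-2r}(\zeta-t\tau_k^\epsilon).$$

For all $\epsilon,t>0$ we have $\alpha(p_t^\epsilon)=t\,\delta(N,Z)$. For fixed $\epsilon$, expansion of the products gives

$$t^{-m/2}p_t^\epsilon(\sqrt t\,\zeta)=\zeta^{m-2r}\Big(F^\epsilon(\zeta^2)+\sqrt t\,\zeta^{-1}G^\epsilon(\zeta^2)\Big)+O(t),$$

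$$t^{r-m}p_t^\epsilon(t\zeta)=R^\epsilon(\zeta)+O(t).$$

By Lemma 2.2(a) and (c), each scaled coefficient $t^{-d_j}b_j^\epsilon(t)$ of $p_t^\epsilon$ converges, as $t\downarrow0$, to the corresponding coefficient of $F^\epsilon$, $G^\epsilon$ or $R^\epsilon$. That coefficient tends to $c_j$ as $\epsilon\downarrow0$. Hence $p_t^{\epsilon(t)}$ is admissible if $\epsilon(t)$ tends to zero slowly enough. QED

## 6. The Subderivative of the Spectral Abscissa

The main result now follows.

**Theorem 6.1.** *For all $X,Z\in\mathbf M^n$,*

$$d\alpha(X)(Z)=\max_{\ell\in\mathcal A}\ \delta\big(N^{(\ell)},Z^{(\ell)}\big).\tag{6.1}$$

*In particular, the subderivative is finite if and only if* (C1)–(C4) *hold for every active eigenvalue. In that case there are complex matrices $Z_t\to Z$ such that*

$$\alpha(X+tZ_t)=\alpha(X)+t\,d\alpha(X)(Z)\qquad\text{for all small }t>0.$$

*Proof.* Let $Z_t\to Z$, and take $Z_t^{(\ell)}$ from Lemma 3.2. The characteristic polynomials $p_t^{(\ell)}$ of $N^{(\ell)}+tZ_t^{(\ell)}$ are admissible. By continuity of eigenvalues, for small $t$,

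$$\alpha(X+tZ_t)-\alpha(X)=\max_{\ell\in\mathcal A}\alpha\big(p_t^{(\ell)}\big).\tag{6.2}$$

Theorem 4.1 shows that the left side of (6.1) is at least the right side.

Suppose the right side is finite. For $\ell\in\mathcal A$, take the family given by Theorem 5.1 and realize it, using Theorem 3.1, by matrices $Z_t^{(\ell)}\to Z^{(\ell)}$. For the other $\ell$, take $Z_t^{(\ell)}=Z^{(\ell)}$. Lemma 3.2 assembles these into $Z_t\to Z$, and (6.2) gives the remaining claims. QED

**Example 1.** Let $X\in\mathbf M^3$ be nilpotent and in Jordan form, with blocks of sizes $2,1$. Then $c_2=-z_{21}$ and $c_3=z_{21}z_{33}-z_{23}z_{31}$. Writing $\tau=z_{33}-z_{23}z_{31}/z_{21}$ when $z_{21}\ne0$, we obtain

$$d\alpha(X)(Z)=\begin{cases}\max\{\operatorname{Re}\tau,\ \tfrac12\operatorname{Re}(\operatorname{tr}Z-\tau)\}&\text{if }z_{21}<0,\\[2pt] \tfrac13\operatorname{Re}\operatorname{tr}Z&\text{if }z_{21}=0\text{ and }\operatorname{Re}(z_{23}z_{31})=0,\\[2pt] +\infty&\text{otherwise.}\end{cases}$$

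This accounts for the example in Section 1.

Condition (C2) is automatic when $m_1=1$, and concerns only the roots of $F$ when $m_1=2$. Suppose that $m_1\ge4$, or that $m_1=3$ and any other blocks have size one. Appendix B shows that (C2) is then equivalent to

$$c_2\ge0\quad\text{and, if }2r\le m,\quad-\frac{r-1}{r+1}\Big(\frac{c_2}r\Big)^r\le c_{2r}\le\Big(\frac{c_2}r\Big)^r.\tag{6.3}$$

In the remaining case, $m_1=3$ and $m_2\ge2$, we leave (C2) in the form stated in Section 4.

**Example 2.** For nilpotent Jordan blocks of sizes $3,1$, we have

$$c_2=-(z_{21}+z_{32}),\qquad c_3=-z_{31},\qquad c_4=z_{31}z_{44}-z_{34}z_{41}.$$

The subderivative equals $\frac14\operatorname{Re}\operatorname{tr}Z$ if

$$z_{31}=0,\qquad c_2\ge0,\qquad-\tfrac14c_2^2\le z_{34}z_{41}\le\tfrac1{12}c_2^2,$$

and is $+\infty$ otherwise. Only the first two of these conditions appear in (1.3).

This example also shows that complex perturbations matter. Suppose $Z$ is real and satisfies these conditions with $z_{34}z_{41}>0$. For real $Z_t\to Z$, the limit (4.3), which uses only (C1), gives $t^{-2}p_t(t\beta)\to c_4<0$ for each real $\beta$. So $X+tZ_t$ eventually has a real eigenvalue larger than $t\beta$. If (1.1) is restricted to real matrices, therefore, (6.1) is in general only a lower bound.

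We can now sharpen the regularity theorem of Burke and Overton. Their proof of nonregularity uses subgradients at nearby matrices. In fact, regularity already fails in the first-order behavior at $X$ itself.

**Theorem 6.2.** *For $X\in\mathbf M^n$, the following are equivalent:*

(a) *$\alpha$ is subdifferentially regular at $X$;*

(b) *$d\alpha(X)$ is convex;*

(c) *every active eigenvalue of $X$ is nonderogatory.*

*Proof.* The implication from (c) to (a) is in [BO01a, Theorem 8.3]. That (a) implies (b) is a general property of regular functions [RW98, 8.18 and 8.19].

Suppose (c) fails. Take $X$ in Jordan form, and consider the two largest blocks, of sizes $m_1\ge m_2$, of a derogatory active eigenvalue of multiplicity $m$. Let $Z'$ have a single nonzero entry, equal to one, in the last row of the first block and the first column of the second. Define $Z''$ with the blocks interchanged. Neither direction changes the spectrum, so $d\alpha(X)$ is nonpositive at both.

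For $Z'+Z''$, the polynomial (2.1) is $\zeta^m-t^2\zeta^{m-j}$, where $j=m_1+m_2$. So $d_j=2$, $c_j=-1$, and $c_k=0$ for all other $k\ge1$. There are four cases.

- If $j=2$, then $\delta=1$.
- If $j=3$, then $R=-\zeta^{m-3}$, and (C3) fails.
- If $j=4$, then (C2) fails, because $\pi_1=\pi_2=0$ forces $\omega=0$.
- If $j\ge5$, then (C1) fails.

Thus $d\alpha(X)(Z'+Z'')>0$. Since $d\alpha(X)$ is positively homogeneous, it is not convex. QED

## 7. Spectral Max Functions

Let $\kappa:\mathbf C\to\mathbf R$ be continuous, not necessarily convex, and let $\phi(X)$ be the maximum of $\kappa$ over the spectrum of $X$. In this section, $\mathcal A$ indexes the eigenvalues attaining this maximum. Assume that, for each $\ell\in\mathcal A$,

$$\kappa(\mu_\ell+w)=\kappa(\mu_\ell)+\operatorname{Re}(g_\ell w)+Q_\ell(w)+o(|w|^2),\qquad g_\ell\ne0,\tag{7.1}$$

where $Q_\ell$ is a real quadratic form on $\mathbf C$. Put $f_\ell=-g_\ell^2\,Q_\ell(i/g_\ell)$ and

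$$\tilde N^{(\ell)}=g_\ell N^{(\ell)}+f_\ell(N^{(\ell)})^2,\qquad \tilde Z^{(\ell)}=g_\ell Z^{(\ell)}+f_\ell\big(N^{(\ell)}Z^{(\ell)}+Z^{(\ell)}N^{(\ell)}\big).$$

**Theorem 7.1.** *Under assumption* (7.1), *for every $Z\in\mathbf M^n$,*

$$d\phi(X)(Z)=\max_{\ell\in\mathcal A}\delta\big(\tilde N^{(\ell)},\tilde Z^{(\ell)}\big).$$

*Proof.* Consider one active block, drop the index $\ell$, and let $\psi(w)=gw+fw^2$. The quadratic form $Q(w)-\operatorname{Re}(fw^2)$ vanishes on the line $\operatorname{Re}(gw)=0$, so it is divisible by $\operatorname{Re}(gw)$. With $u=\psi(w)$, it follows that

$$\kappa(\mu+w)-\kappa(\mu)=\operatorname{Re}u+o\big(|\operatorname{Re}u|+|u|^2\big).\tag{7.2}$$

The derivative at zero of $E\mapsto\psi(N+E)$ is $g$ times the identity plus a nilpotent operator, and is thus invertible. So the equation $\psi(N+tZ_t)=\tilde N+t\tilde Z_t$ matches the families $Z_t\to Z$ with the families $\tilde Z_t\to\tilde Z$.

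Let $u_k$ be the eigenvalues of $\tilde N+t\tilde Z_t$, and let $a_t=\max_k\operatorname{Re}u_k$. From $\sum u_k=O(t)$ we see that $a_t/t$ is bounded below and that $|\operatorname{Re}u_k|=O(|a_t|+t)$. Then $\sum u_k^2=O(t)$ gives $|u_k|^2=O(a_t^2+t)$. By (7.2),

$$\phi(\mu I+N+tZ_t)-\kappa(\mu)=a_t+o(|a_t|+t).$$

After division by $t$, the left side therefore has the same limit points in $(-\infty,+\infty]$ as $a_t/t$. Apply Theorems 3.1, 4.1 and 5.1 to $(\tilde N,\tilde Z)$, and combine the blocks by Lemma 3.2, as in the proof of Theorem 6.1. QED

**Corollary 7.2.** *If $\rho(X)>0$, then $d\rho(X)$ is given by Theorem 7.1 with $g_\ell=\bar\mu_\ell/|\mu_\ell|$ and $f_\ell=-g_\ell/(2\mu_\ell)$. If $X=0$, then $d\rho(X)=\rho$. If $X$ is nilpotent and nonzero, and the $c_j$ are formed with $N=X$, then*

$$d\rho(X)(Z)=\begin{cases}|\operatorname{tr}Z|/n&\text{if }c_2(Z)=\dots=c_n(Z)=0,\\+\infty&\text{otherwise.}\end{cases}$$

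*Proof.* For the modulus, $Q_\ell(i/g_\ell)=1/(2|\mu_\ell|)$, which gives the first claim. The second follows from continuity and homogeneity.

In the third case, $d_j<j$ for $j\ge2$. If all roots of an admissible family are $O(t)$ along a sequence, then $b_j=O(t^j)$, so $c_j=0$ for $j\ge2$. Also, the spectral radius is at least the modulus of the mean eigenvalue. Conversely, if these $c_j$ vanish, the family $(\zeta-t\operatorname{tr}Z/n)^n$ is admissible, and Theorem 3.1 applies. QED

## 8. Stable Directions and Optimality Conditions

We first characterize the directions leading into the stable matrices, for arbitrary Jordan structure.

**Corollary 8.1.** *Let $X,Z\in\mathbf M^n$, with $\alpha(X)=0$. The following are equivalent:*

(a) *$Z$ belongs to the tangent cone at $X$ to the set $\{X'\in\mathbf M^n:\alpha(X')\le0\}$;*

(b) *some complex family $A(t)=X+tZ+o(t)$ has $\alpha(A(t))<0$ for all small $t>0$;*

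(c) *$\delta(N^{(\ell)},Z^{(\ell)})\le0$ for every $\ell\in\mathcal A$.*

*Proof.* By definition, (b) implies (a), and (a) implies $d\alpha(X)(Z)\le0$, which is (c). Given (c), take $Z_t$ from Theorem 6.1 and set $A(t)=X+tZ_t-t^2I$. QED

Unlike the families considered in [BO92], the family in (b) is not required to be analytic in $t$.

Next consider a continuously differentiable family $A:\mathbf R^k\to\mathbf M^n$, with $X=A(x)$. The usual constraint qualification is:

$$\text{no nonzero horizon subgradient of }\alpha\text{ at }X\text{ is orthogonal to the range of }A'(x).\tag{8.1}$$

It suffices to check that no nonzero nilpotent $Y$ with $Y^*X=XY^*$ is orthogonal to this range, since all horizon subgradients are of that kind [BO01a, Theorem 2.1 and Corollary 8.1]. We call $x$ a *sharp* local minimizer if $\alpha(A(x'))-\alpha(X)$ is at least a fixed positive multiple of $\|x'-x\|$ near $x$. A standard metric regularity argument now gives exact first-order conditions, with no assumption on the Jordan structure.

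**Theorem 8.2.** *If* (8.1) *holds, then*

$$d(\alpha\circ A)(x)(w)=d\alpha(X)(A'(x)w)\qquad\text{for all }w,\tag{8.2}$$

*with the right side given by* (6.1). *In that case, nonnegativity of* (8.2) *for all $w$ is necessary for $x$ to be a local minimizer of $\alpha\circ A$, and positivity for all $w\ne0$ is necessary and sufficient for $x$ to be a sharp local minimizer.*

*Proof.* The left side of (8.2) is at least the right side by (1.1). For the reverse inequality, suppose that the right side has the finite value $\beta$.

The normals of the form $(Y,0)$ to the epigraph of $\alpha$ correspond exactly to its horizon subgradients [RW98, Theorem 8.9]. So (8.1) and the metric regularity criterion for constraint systems [RW98, Example 9.44] give a constant $K$ with

$$\operatorname{dist}\big((x',a),\operatorname{epi}(\alpha\circ A)\big)\le K\operatorname{dist}\big((A(x'),a),\operatorname{epi}\alpha\big)$$

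for $(x',a)$ near $(x,\alpha(X))$. Take $x'=x+tw$ and $a=\alpha(X)+t\beta$. By Theorem 6.1, the right side is $o(t)$. Hence there are $w_t\to w$ with $\alpha(A(x+tw_t))\le\alpha(X)+t\beta+o(t)$, which proves (8.2). The remaining statements follow from (1.1) and compactness of the unit sphere. QED

## Appendix A. Proof of Lemma 2.3

The idea of isolating antidiagonals of blocks comes from [PPY07, Section 5].

Take $N$ in Jordan form. Let $\mathcal L$ be the space of matrices that vanish outside the last row of each block row. For $Z\in\mathcal L$, let $B_{ab}(\zeta)$ be the polynomial of degree less than $m_b$ whose coefficients, in increasing order, form the last row of block $(a,b)$ of $Z$. Then

$$\det(\zeta I-N-Z)=\det\big(\operatorname{Diag}(\zeta^{m_1},\dots,\zeta^{m_q})-B(\zeta)\big).$$

To see this, add $\zeta^h$ times column $h+1$ to the first column within each block column, for all $h\ge1$. Then expand along the rows that are not last in their blocks. This gives the identity up to sign, and both sides are monic.

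It follows that, when $d_j=k$, the form $c_j(Z)$ is the coefficient of $\zeta^{m-j}$ in

$$(-1)^k\sum_{|S|=k}\zeta^{\,m-\sum_{a\in S}m_a}\det B_{SS}(\zeta),$$

where $S$ ranges over subsets of $\{1,\dots,q\}$.

Let $T_\epsilon:\mathcal L\to\mathcal L$ multiply $B_{ab}$ by $\epsilon^{(a+b)^2}$. The term of $\det B_{SS}$ belonging to a permutation $\sigma$ acquires the exponent

$$\sum_{a\in S}(a+\sigma(a))^2\ \ge\ \frac1k\Big(2\sum_{a\in S}a\Big)^2\ \ge\ k(k+1)^2.$$

Equality holds throughout only if $S=\{1,\dots,k\}$ and $\sigma(a)=k+1-a$. Therefore, as $\epsilon\downarrow0$, the form $\epsilon^{-k(k+1)^2}c_j\circ T_\epsilon$ converges to a form $c_j^0$. Up to sign, $c_j^0$ is the coefficient of $\zeta^{M_k-j}$ in

$$\Pi_k=\prod_{a+b=k+1}B_{ab}(\zeta).$$

As $j$ ranges over the indices with $d_j=k$, the exponent $M_k-j$ ranges over $0,\dots,m_k-1$. So all the $c_j^0$ vanish exactly when $\zeta^{m_k}$ divides $\Pi_k$ for every $k$.

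Each factor $B_{ab}$ of $\Pi_k$ has $m_b\ge m_k$ free coefficients. Distributing the $m_k$ powers of $\zeta$ among the factors shows that the $k$th condition defines a finite union of coordinate subspaces of codimension $m_k$. Different values of $k$ involve disjoint sets of variables. The common zero set of the $c_j^0$ is thus a finite union of subspaces of codimension $m$ in $\mathcal L$.

A generic $m$-dimensional subspace $\mathcal W_0\subset\mathcal L$ meets this union only at zero. By compactness, for small $\epsilon>0$ the forms $c_j\circ T_\epsilon$ have no common zero on the unit sphere of $\mathcal W_0$. Since they are homogeneous, $\mathcal W=T_\epsilon\mathcal W_0$ has the required property. QED

## Appendix B. Proof of the Criterion (6.3)

Under the stated assumptions, $r\ge2$, and the positive indices with $2d_j=j$ are $2$ and, if $2r\le m$, also $2r$. For block sizes $3,1,\dots,1$, this follows from $r=2$ and Lemma 2.2(a). For $m_1\ge4$, we must also exclude $d_{2k}=k$ when $2\le k<r$ and $k\le q$. This follows from

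$$M_{k-1}\ge k-1+\min(k+1,r)=2k.$$

By Lemma 2.2, the indices with $2d_j>j$ are $j=1$ and $j>2r$.

Thus (C2) asks for a real vector $\omega$ with at most $2r$ nonzero entries such that

$$\sum\omega_k=0,\qquad\sum\omega_k^2=2c_2.$$

This is possible exactly when $c_2\ge0$. If $2r\le m$, we may regard $\omega$ as a vector in $\mathbf R^{2r}$, and we must also have $(-1)^r\prod\omega_k=c_{2r}$.

The case $c_2=0$ is clear. For $c_2>0$, the two constraints define a connected sphere, on which the product takes both signs. At a maximizer or minimizer no entry vanishes, and the Lagrange equations have the form $1/\omega_k=a+b\,\omega_k$. The entries therefore take exactly two values, one of each sign.

If the two values occur $r-e$ and $r+e$ times, where $0\le e<r$, the constraints give

$$(-1)^r\prod_k\omega_k=(-1)^e\Big(\frac{r-e}{r+e}\Big)^e\Big(\frac{c_2}r\Big)^r.$$

This is largest for $e=0$ and smallest for $e=1$. By connectedness, every intermediate value occurs. QED
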